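# Three-valued semantics for choice programs: Tarski or Brouwer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three-valued models of logic programs are usually obtained by iterating a monotone operator. We ask whether this remains possible for choice programs. We show that Heyninck's LPST-operator has a three-valued fixpoint for every finite program whose heads have a common satisfier. The proof rests on Brouwer's theorem, and finding such a fixpoint is PPAD-complete already for normal logic programs. With literals and at-most-one constructs as heads, PPAD-hardness extends to every three-valued semantics in which true bodies have true heads. For well-defined finite programs with literal bodies, we classify both problems over all finite sets of head constructs.

## 1 Introduction

Three-valued semantics give a meaning to logic programs that have no answer set. For a normal program, the Kripke–Kleene and well-founded models [Fitting, 1985; Van Gelder et al., 1991] exist by Tarski's theorem, and for a finite program they are reached by a polynomial iteration. Approximation fixpoint theory (AFT) makes this argument available for any deterministic approximator [Denecker et al., 2000].

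Heyninck [2024] introduced three-valued semantics for *choice programs*, which contain rules such as $1\{p,q,r\}2\leftarrow s$. His LPST-operator treats the two bounds of an interval differently. The lower bound uses the rules that apply throughout the interval. The upper bound must be *attained*: it has to be an immediate consequence of a single interpretation in the interval. This suggests a question that appears not to have been asked: *which fixpoint theorem is behind three-valued semantics for choice programs, and can a model still be found by iteration?*

For a large class of programs, the answer is Brouwer's theorem. Fixpoints exist, but finding one is complete for PPAD, the class that captures the computation of approximate Brouwer fixpoints and Nash equilibria. Our contributions, all for finite lattices and finite programs, are as follows.

1. Every operator on a finite lattice has an interval whose lower end is the meet of the image of the interval and whose upper end belongs to that image.
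2. The LPST-operator has a fixpoint, even a weakly stable one, whenever the heads of the program have a common satisfier. This covers all aggregate and disjunctive programs.
3. Finding a fixpoint is PPAD-complete for normal logic programs.
4. For heads that are literals or at-most-one constructs, the hardness does not depend on the operator. It is PPAD-hard to find any three-valued interpretation in which true bodies have true heads.
5. For well-defined programs with literal bodies, we determine which finite sets of head constructs make the problems in (3) and (4) tractable, PPAD-complete or NP-complete.

**Outline of the Paper:** Section 2 gives the background. Section 3 contains the lattice theorem, and Section 4 applies it to choice programs. Section 5 treats complexity and Section 6 the classification. Sections 7 and 8 discuss related work and conclude. All proofs are in the appendix.

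**Relation with Previous Work:** The operators are those of Heyninck [2024], who leaves both the existence of fixpoints and their complexity for future work. Our PPAD-hardness proofs start from the Pure-Circuit problem of Deligkas et al. [2022].

## 2 Background and Preliminaries

The set of atoms $\mathcal A$ and all programs are finite, except in Example 5.

### 2.1 Choice Rules and Programs

A *choice atom* $C$ consists of a domain $\mathsf{dom}(C)\subseteq\mathcal A$ and a family $\mathsf{sat}(C)$ of subsets of that domain. A set $w\subseteq\mathcal A$ *satisfies* $C$ if $w\cap\mathsf{dom}(C)\in\mathsf{sat}(C)$. Literals $a$ and $\neg a$ are choice atoms, as are cardinality constructs such as $\{a,b\}\le 1$. We call $C$ *Horn* if $\mathsf{sat}(C)$ is closed under intersection.

A *choice program* $\mathcal P$ is a set of rules $C\leftarrow C_1,\dots,C_m$ built from choice atoms. It is a *normal choice program* if all bodies consist of literals, and a *normal logic program* if moreover all heads are atoms.

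For a set $H$ of choice atoms, $\mathsf{dom}(H)$ is the union of their domains, and
$$\mathsf{Sat}(H)=\{w\subseteq\mathsf{dom}(H)\mid w\text{ satisfies every }C\in H\}.$$
Let $\mathit{HD}_{\mathcal P}(z)$ be the set of heads of rules whose bodies $z$ satisfies. The immediate consequence operator is $\mathit{IC}_{\mathcal P}(z)=\mathsf{Sat}(\mathit{HD}_{\mathcal P}(z))$. We call $\mathcal P$ *well-defined* if $\mathit{IC}_{\mathcal P}(z)\ne\emptyset$ for every $z$. For a normal logic program, $\mathit{IC}_{\mathcal P}(z)$ has one element, written $T_{\mathcal P}(z)$.

### 2.2 Approximation Operators

A pair $(x,y)$ is *consistent* if $x\subseteq y$. Atoms in $x$ are *true*, atoms outside $y$ are *false*, and the others are *undecided*. We write $[x,y]=\{w\mid x\subseteq w\subseteq y\}$.

For a consistent pair, let $\mathit{HD}_{\mathcal P}(x,y)$ be the set of heads of rules whose bodies are satisfied by every $w\in[x,y]$. The *LPST-operator* [Heyninck, 2024, Section 3], named after Liu et al. [2010], has the bounds
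$$\mathcal{IC}^l_{\mathcal P}(x,y)=\mathsf{Sat}(\mathit{HD}_{\mathcal P}(x,y)),\qquad \mathcal{IC}^u_{\mathcal P}(x,y)=\bigcup_{z\in[x,y]}\mathit{IC}_{\mathcal P}(z).$$
Both bounds are non-empty on all consistent pairs exactly when $\mathcal P$ is well-defined. This is how we read Heyninck's standing assumption of non-emptiness, since the upper bound is always empty on inconsistent pairs.

A *fixpoint of $\mathcal P$* is a consistent pair with $x\in\mathcal{IC}^l_{\mathcal P}(x,y)$ and $y\in\mathcal{IC}^u_{\mathcal P}(x,y)$. A *witness* for it is a set $z\in[x,y]$ with $y\in\mathit{IC}_{\mathcal P}(z)$.

**Example 1.** Let $\mathcal P=\{p\leftarrow\neg p;\ q\leftarrow p\}$. Then $T_{\mathcal P}(z)$ is $\{q\}$ if $p\in z$, and $\{p\}$ otherwise. A witness satisfies $z\subseteq T_{\mathcal P}(z)$, so it must be $\emptyset$. The only fixpoint is $(\emptyset,\{p\})$, whereas the well-founded model is $(\emptyset,\{p,q\})$.

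**Remark 1.** Example 1 shows that the agreement with the usual three-valued semantics stated in Remark 1 and Proposition 5 of Heyninck [2024] does not hold for the upper bound. Heyninck and Bogaerts [2023], who introduced this bound as the most precise one, already noted that it differs from its deterministic counterpart. We use the operator as defined. Proposition 5 below is independent of this definition.

### 2.3 Total Search Problems

We use two facts about PPAD.

**Fact 1** [Papadimitriou, 1994; Etessami and Yannakakis, 2010]. Suppose each input $I$ describes a self-map $F_I$ of a box with rational corners. Suppose $F_I$ is computable in polynomial time on rational points and has a Lipschitz constant polynomial in $|I|$. Then, given $I$ and a rational $\varepsilon>0$, finding a rational $\xi$ with $\|F_I(\xi)-\xi\|_\infty\le\varepsilon$ is in PPAD.

An instance of *Pure-Circuit* is a circuit, possibly cyclic, in which every node is the output of exactly one gate and the three nodes of each gate are distinct. A solution makes each node true, false or undecided, subject to the following conditions.

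- $\mathsf{NOR}(u,v;w)$: if both inputs $u,v$ are false, then $w$ is true. If some input is true, then $w$ is false.
- $\mathsf{PURIFY}(u;v,w)$: at least one of the outputs $v,w$ is decided. If the input $u$ is decided, both outputs have its value.

**Fact 2** [Deligkas et al., 2022, Theorem 2.1]. Finding a solution of Pure-Circuit is PPAD-complete.

In complexity statements, choice atoms are given by listing their domains and satisfiers. A restriction to well-defined programs is a promise on the input, and all our hardness reductions respect it.

## 3 Attained Upper Bounds

We first leave programs aside. A *lower approximator* is a map $L$ from consistent pairs to subsets of $\mathcal A$ such that
$$x\subseteq x'\subseteq y'\subseteq y\quad\text{implies}\quad L(x,y)\subseteq L(x',y').$$
It approximates the operator $T(z)=L(z,z)$, which can be arbitrary. Kripke–Kleene iteration pairs $L$ with an upper bound that contains all values of $T$ on the current interval, and therefore shrinks with the interval. A single value of $T$ has no such monotonicity. A fixpoint with an attained upper bound nevertheless exists.

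**Proposition 1.** *Let $L$ be a lower approximator on a set of $n$ atoms, and let $T(z)=L(z,z)$. There are $x\subseteq z\subseteq y$ with*
$$x=L(x,y)\quad\text{and}\quad y=T(z),$$
*together with chains $\emptyset=x_0\subseteq\dots\subseteq x_n=x$ and $\emptyset=z_0\subseteq\dots\subseteq z_n=z$ such that*
$$x_{i+1}=L(x_i,y)\quad\text{and}\quad z_{i+1}\subseteq L(z_i,z)\qquad(0\le i<n).$$
*For any polynomial-time computable family of lower approximators, finding these sets is in PPAD.*

The proof searches over heights for the atoms. Atoms of positive height form the candidate $z$, and each of them should be derivable from higher atoms. Where this holds, we raise an atom that the lower bound derives, with room to spare, under the upper bound $T(z)$. Where it fails, we lower all atoms. Brouwer's theorem gives a place where these moves balance, and we show that a solution lies there.

The result has a form that mentions no approximator.

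**Proposition 2.** *For every finite lattice $\mathcal L$ and every map $O:\mathcal L\to\mathcal L$, there are $x\le y$ such that*
$$x=\bigwedge O([x,y])\quad\text{and}\quad y\in O([x,y]).$$

For monotone $O$, the first equation reads $x=O(x)$. For arbitrary $O$, it is the lower half of the fixpoint equation of the ultimate approximator [Denecker et al., 2004]. By duality, the lower end can be attained instead of the upper end. Example 1 shows that both need not be attainable at once: its operator has two incomparable values and no fixpoint.

## 4 Existence of Supported and Stable Fixpoints

Constructive stability [Heyninck, 2024, Section 5] asks that both bounds be built up in steps. We use the following variant.

**Definition 1.** A fixpoint $(x,y)$ of $\mathcal P$ is *weakly c-stable* if there is a chain
$$\emptyset=x_0\subseteq\dots\subseteq x_k=x=y_0\subseteq\dots\subseteq y_m=y$$
in which each $x_{i+1}$ belongs to $\mathcal{IC}^l_{\mathcal P}(x_i,y)$ and each $y_{j+1}$ is contained in a member of $\mathcal{IC}^u_{\mathcal P}(x,y_j)$.

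The condition on the lower bound is Heyninck's. For $x=y$ it is the only condition, and it is the one by which he characterises the answer sets of Liu et al. [2010]. The upper sequence differs from his in two ways. It starts at $x$, because $\mathcal{IC}^u_{\mathcal P}(x,\emptyset)$ is empty when $x\ne\emptyset$. It also permits partial steps, in the manner of Denecker and Vennekens [2014].

**Proposition 3.** *A finite choice program, with arbitrary bodies, has a weakly c-stable fixpoint if*

1. *some set satisfies all its heads, or*
2. *it is well-defined and all its heads are Horn.*

The first case covers every program whose heads are atoms, disjunctions $1\{a_1,\dots,a_k\}$, or other satisfiable monotone constructs. The next three examples show the limits of the result. First, well-definedness alone does not suffice.

**Example 2.** Add the fact $\{p,q\}=1\leftarrow$ to Example 1. This leaves $\mathit{IC}_{\mathcal P}$ unchanged. Both bounds of a fixpoint must now be singletons, so they are equal. No $z$ has $z\in\mathit{IC}_{\mathcal P}(z)$, so there is no fixpoint.

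Second, partial steps are needed.

**Example 3.** Let $\mathcal P=\{p\leftarrow\neg p,\neg r;\ r\leftarrow\neg q;\ q\leftarrow r\}$. The only sets with $z\subseteq T_{\mathcal P}(z)$ are $\emptyset$ and $\{r\}$. The witness $\emptyset$ would give $(\emptyset,\{p,r\})$, which is not a fixpoint because the lower bound derives $r$. The witness $\{r\}$ gives the unique fixpoint $(\emptyset,\{q,r\})$. Its upper bound is reached by $\emptyset,\{r\},\{q,r\}$. A full first step would produce $\{p,r\}$, so this program has no c-stable fixpoint in the original sense.

Third, the result fails for Heyninck's other three operators.

**Example 4.** The $\mathcal U$-operator uses $\mathcal{IC}^u_{\mathcal P}$ for both bounds, and the GZ-operator uses one set of heads for both. On Example 1, either choice forces $x=y$, so neither operator has a fixpoint.

The MR-operator has the upper bound $\mathcal{IC}^u_{\mathcal P}$. Its lower bound uses a rule when $y$ and some subset of $x$ satisfy the body. For $\{p\leftarrow\neg p;\ q\leftarrow\{p,q\}\ne1\}$, the only possible witness is $\emptyset$, which gives $(\emptyset,\{p,q\})$. There the MR lower bound derives $q$, so again there is no fixpoint.

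## 5 Fixpoints are Circuit Solutions

An attained upper bound implements a $\mathsf{PURIFY}$ gate. Consider the rules
$$v\leftarrow u;\qquad c\leftarrow\neg u;\qquad w\leftarrow\neg c.\tag{$*$}$$
Even when $u$ is undecided, the witness either contains it or does not. If it does not, $v$ is false. If it does, $c$ is false and so $w$ is true.

**Proposition 4.** *Finding a fixpoint of a normal logic program is PPAD-complete, and so is finding a weakly c-stable one. Hardness holds with one rule per atom and at most two literals per body. Membership extends to both cases of Proposition 3, provided that in the first case a common satisfier is given.*

Hence, unless all of PPAD is solvable in polynomial time, no polynomial iteration finds these fixpoints. There is also an unconditional difference from Tarski's theorem: existence fails on infinite complete lattices.

**Example 5.** For all natural numbers $i\le j$, take the normal rules
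$$v_i\leftarrow u_i;\quad c_i\leftarrow\neg u_i;\quad u_{i+1}\leftarrow\neg c_i;\quad e_i\leftarrow v_j;\quad u_0\leftarrow\neg e_i.$$
Suppose there is a fixpoint. If $u_i$ is decided, all $v_j$ with $j\ge i$ have its value. If $v_i$ is undecided, then $u_{i+1}$ is true, as in $(*)$. So either infinitely many $v_j$ are true, or all but finitely many are false.

In the first case every $e_i$ is true, so $u_0$ is false and every $v_j$ is false. In the second case some $e_i$ is false, so $u_0$ is true and every $v_j$ is true. Both cases are contradictory. The argument uses only that true bodies have true heads and that the upper bound is attained. It therefore also refutes Proposition 2 for the powerset of a countably infinite set.

For normal logic programs, one can escape the hardness by returning to Fitting's upper bound. For choice heads, no change of operator helps as long as the following requirement is kept.

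**Definition 2.** A *weak model* of a normal choice program $\mathcal P$ is a consistent pair $(x,y)$ such that both $x$ and $y$ satisfy every head in $\mathit{HD}_{\mathcal P}(x,y)$.

In the four-valued evaluation of Heyninck [2024, Definition 2], this says that a rule with a true body has a true head. It requires no support and imposes nothing on rules with undecided bodies. All three-valued models in his sense are weak models. So are all fixpoints, since $\mathit{HD}_{\mathcal P}(x,y)\subseteq\mathit{HD}_{\mathcal P}(z)$ for a witness $z$.

**Proposition 5.** *Every well-defined normal choice program with heads of the forms $a$, $\neg a$ and $\{a,b\}\le1$ has a weak model. Finding one is PPAD-complete.*

The idea is to add the fact $\{v,c\}\le1\leftarrow$ to $(*)$. It never conflicts with the rules that a two-valued interpretation activates, but it prevents $v$ and $c$ from both being undecided.

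## 6 A Classification of Choice Constructs

Let $\Gamma$ be a finite set of non-empty Boolean relations of positive arity. A *$\Gamma$-head* is an expression $R(a_1,\dots,a_k)$ with $R\in\Gamma$, where atoms may be repeated. Its domain is $\{a_1,\dots,a_k\}$, and a set satisfies it if the corresponding tuple of truth values lies in $R$. A *$\Gamma$-program* is a finite, well-defined normal choice program all of whose heads are $\Gamma$-heads.

Following Schaefer [1978], $\Gamma$ is *0-valid* (*1-valid*) if each of its relations contains the all-zero (all-one) tuple. It is *Horn* (*dual Horn*) if each relation is closed under coordinatewise conjunction (disjunction).

**Proposition 6.** *For each $\Gamma$, the first applicable row of Table 1 gives the complexity of fixpoints and of weak models of $\Gamma$-programs. The column for fixpoints also holds for weakly c-stable fixpoints.*

| | $\Gamma$ | Typical heads | Fixpoints | Weak models |
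|---|---|---|---|---|
| 1 | 0-valid | $\{a,b\}\le1$ | P | P |
| 2 | 1-valid | $a$; $\ 1\{a,b\}$ | PPAD | P |
| 3 | Horn and dual Horn | $a$; $\ \neg a$ | PPAD | P |
| 4 | Horn | $a$; $\ \{a,b\}\le1$ | PPAD | PPAD |
| 5 | dual Horn | $\neg a$; $\ 1\{a,b\}$ | NP | PPAD |
| 6 | all others | $\{a,b\}=1$ | NP | NP |

*Table 1. P: a solution always exists and can be found in polynomial time. PPAD: a solution always exists and finding one is PPAD-complete. NP: a solution may fail to exist, and deciding existence is NP-complete.*

The last column constrains any three-valued semantics whose models are weak models. In rows 4 and 5, such a semantics can cover every $\Gamma$-program, but producing a model is then PPAD-hard. In row 6, it must leave some well-defined programs without a model.

## 7 Related Work

Deterministic AFT gives three-valued semantics for aggregate programs by monotone iteration [Pelov et al., 2007]. Heyninck et al. [2024] extend such constructions to non-deterministic operators and obtain Kripke–Kleene and well-founded *states*. These are pairs of sets of interpretations that enclose the fixpoints, respectively the stable fixpoints, without supplying one. Propositions 8 and 9 of Heyninck [2024] concern one bound while the other is held fixed. Proposition 3 solves for both bounds together.

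Resolving the choices in advance, as we do in the proof of Proposition 3, goes back to the split programs of Sakama and Inoue [1994]. Killen et al. [2025] likewise treat non-deterministic stable revision by deterministic means. In our setting the upper bound remains non-deterministic after this step, which is why Proposition 1 is needed.

Our heights are level mappings in the tradition of Fages [1994], with the order reversed. Lemma 3 is a standard kind of labelling lemma [Kuhn, 1960; Scarf, 1967], proved here for completeness. The new ingredient is the labelling to which we apply it, together with Lemmas 1 and 2. The substitutions in the proof of Proposition 6 are familiar from Schaefer [1978].

The fixpoint theorem of Ésik and Rondogiannis [2015] for non-monotonic functions assumes a stratified form of monotonicity, whereas Proposition 2 assumes nothing about the map. Etessami et al. [2020] place Tarski fixpoints on grids of exponential height in PPAD. On a powerset lattice, as here, the monotone problem is easy. Deligkas et al. [2022] point out that their logical gates follow Kleene's logic, and Csáji [2026] uses their problem for other discrete solution concepts, including kernels in perfect graphs. We know of no earlier PPAD-completeness result for fixpoints of approximation operators.

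## 8 Conclusion

For finite programs with a common satisfier of the heads, the LPST-operator keeps the guarantee that a three-valued fixpoint exists. The guarantee now comes from Brouwer's theorem and carries its computational cost. With literals and at-most-one constructs as heads, every semantics in which true bodies have true heads shares this cost.

Two questions remain open. One is whether the classification extends to bodies for which truth throughout an interval is itself hard to test. The other is which restrictions on the dependency graph make the search polynomial.

## A Proofs for Section 3

The case $n=0$ is trivial, so let $n\ge1$. Monotonicity of $L$ gives
$$L(x,y)\subseteq T(w)\quad\text{for every }w\in[x,y].\tag{1}$$

A *height function* is a map $h:\mathcal A\to\{0,\dots,n\}$. Put
$$Z_k(h)=\{a\mid h(a)\ge k\},\qquad z_h=Z_1(h),\qquad y_h=T(z_h),$$
$$h^{+j}(a)=\{b\mid h(b)\ge h(a)+j\}.$$
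Call $h$ *founded* if $a\in L(h^{+1}(a),z_h)$ for every $a\in z_h$.

Let $h$ be founded. If $a\in Z_k(h)$ with $k\ge1$, then $h^{+1}(a)\subseteq Z_{k+1}(h)\subseteq z_h$. Hence
$$Z_k(h)\subseteq L(Z_{k+1}(h),z_h)\quad\text{for every }k\ge1.\tag{2}$$
Taking $k=1$ and using (1), we get
$$z_h\subseteq T(w)\quad\text{for every }w\in[Z_2(h),z_h].\tag{3}$$
In particular, $z_h\subseteq y_h$.

An atom $a$ *can be raised* in a founded $h$ if
$$h(a)<n\quad\text{and}\quad a\in L(h^{+2}(a),y_h).$$
The pair on the right is consistent, since $h^{+2}(a)\subseteq Z_2(h)\subseteq z_h\subseteq y_h$.

**Lemma 1.** *Let $h$ be founded, and suppose no atom can be raised in $h$. Then $z=z_h$ and $y=y_h$ extend to sets and chains as in Proposition 1.*

*Proof.* By (2), the sets $z_i=Z_{n+1-i}(h)$ form the required chain from $\emptyset$ to $z$.

Put $x_0=\emptyset$ and $x_{i+1}=L(x_i,y)$. We show by induction that $x_i\subseteq z_i$ for $i\le n$. This also shows that each pair $(x_i,y)$ is consistent.

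Suppose $x_i\subseteq z_i$ with $i<n$, and let $a\in x_{i+1}\setminus z_{i+1}$. Then $h(a)\le n-i-1$. So $h(a)<n$ and
$$x_i\subseteq Z_{n+1-i}(h)\subseteq h^{+2}(a).$$
By monotonicity, $a\in L(h^{+2}(a),y)$. Thus $a$ can be raised, a contradiction.

Hence $x=x_n\subseteq z\subseteq y$. Monotonicity also gives $x_0\subseteq\dots\subseteq x_{n+1}$. As there are only $n$ atoms, two consecutive terms coincide, and the sequence is constant from there on. So $x=x_{n+1}=L(x,y)$. ∎

Two height functions $g,h$ are *neighbours* if $g\le h\le g+1$ or $h\le g\le h+1$ pointwise. For neighbours, $z_g$ and $z_h$ are comparable under inclusion, and
$$Z_2(g)\subseteq z_h,\qquad g^{+2}(a)\subseteq h^{+1}(a)\quad\text{for every }a.\tag{4}$$
The second inclusion holds because $g(b)-g(a)$ and $h(b)-h(a)$ differ by at most one.

**Lemma 2.** *Let $S$ be a set of pairwise neighbours and let $h\in S$. Suppose that every $a\in z_h$ can be raised in some founded $g_a\in S$. Then $h$ is founded.*

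*Proof.* We first show that
$$z_{g'}\subseteq y_g\quad\text{for all founded }g,g'\in S.\tag{5}$$
If $z_{g'}\subseteq z_g$, this follows from $z_g\subseteq y_g$. Otherwise comparability and (4) give $z_g\in[Z_2(g'),z_{g'}]$. Then (3), applied to $g'$, gives $z_{g'}\subseteq T(z_g)=y_g$.

Now fix $a\in z_h$. For any $b\in z_h$, (4) and (5) give
$$g_b^{+2}(b)\subseteq Z_2(g_b)\subseteq z_{g_a}\subseteq y_{g_b}.$$
Since $b$ can be raised in $g_b$, (1) yields
$$b\in L(g_b^{+2}(b),y_{g_b})\subseteq T(z_{g_a})=y_{g_a}.$$
Hence $z_h\subseteq y_{g_a}$. Together with (4), this gives
$$g_a^{+2}(a)\subseteq h^{+1}(a)\subseteq z_h\subseteq y_{g_a}.$$
Since $a$ can be raised in $g_a$, monotonicity yields
$$a\in L(g_a^{+2}(a),y_{g_a})\subseteq L(h^{+1}(a),z_h).\qquad∎$$

**Lemma 3.** *Let $\ell$ label the height functions with elements of $\mathcal A\cup\{\star\}$, so that $\ell(g)=a$ implies $g(a)<n$. There are a set $S$ of pairwise neighbours and an $h\in S$ with $\ell(h)=\star$ such that every $a\in z_h$ labels a member of $S$. For polynomial-time computable labellings, finding $S$ and $h$ is in PPAD.*

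*Proof.* Use the standard triangulation of $[0,n]^{\mathcal A}$. The vertices of a maximal simplex are obtained from a grid point by adding the $n$ unit vectors one at a time, in some order. They are pairwise neighbours.

At a vertex $g$, let $d(g)$ be the unit vector of $a$ if $\ell(g)=a$, and $(-1,\dots,-1)$ if $\ell(g)=\star$. Extend $d$ affinely over each simplex, and define
$$F(\xi)_a=\min\{n,\max\{0,\xi_a+d(\xi)_a\}\}.$$
Put $\delta=1/(n+1)$ and $\varepsilon=\delta^2/4$. By Brouwer's theorem, there is a $\xi$ with $\|F(\xi)-\xi\|_\infty\le\varepsilon$. Fix any such point.

Let $S$ be the vertex set of a simplex containing $\xi$. Let $\mu_c$ be the total barycentric weight in $\xi$ of the vertices labelled $c$. Then $d(\xi)_a=\mu_a-\mu_\star$, and therefore:

- (i) if $\xi_a<n-\varepsilon$, then $\mu_a\le\mu_\star+\varepsilon$;
- (ii) if $\xi_a>\varepsilon$, then $\mu_a\ge\mu_\star-\varepsilon$.

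Some vertex has weight at least $\delta$. If its label is $\star$, then $\mu_\star\ge\delta$. If its label is $a$, then $\xi_a\le n-\delta$, and (i) gives $\mu_\star\ge\delta-\varepsilon$. In both cases $\mu_\star\ge\delta/2$, so some vertex $h$ labelled $\star$ has weight at least $\delta^2/2$.

For $a\in z_h$ we then have $\xi_a\ge\delta^2/2>\varepsilon$. By (ii), $\mu_a\ge\delta/2-\varepsilon>0$, so $a$ labels a member of $S$.

Finally, a simplex containing a rational $\xi$, and the weights, are found by sorting the fractional parts of the coordinates. So $F$ is computable in polynomial time if $\ell$ is. On each simplex, a partial derivative of a coordinate of $d$ is a difference of two numbers in $\{-1,0,1\}$. Thus $F$ is $(2n+1)$-Lipschitz in the maximum norm, and Fact 1 applies. ∎

**Proof of Proposition 1.** Fix an order on the atoms. If $g$ is founded and some atom can be raised in it, label $g$ with the first such atom. Otherwise label it $\star$.

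Take $S$ and $h$ from Lemma 3. By Lemma 2, $h$ is founded. Its label is $\star$, so no atom can be raised in it, and Lemma 1 applies. A label, and the chains of Lemma 1, are computed with $O(n)$ evaluations of $L$. This gives membership in PPAD. ∎

**Proof of Proposition 2.** Use the elements of $\mathcal L$ as atoms, and write $\downarrow\! u=\{v\mid v\le u\}$. For $X\subseteq Y\subseteq\mathcal L$, put
$$L(X,Y)=\ \downarrow\!\bigwedge O\big(\big[\textstyle\bigvee X,\bigvee Y\big]\big).$$
This is a lower approximator, and $L(Z,Z)=\ \downarrow\! O(\bigvee Z)$. Take $X\subseteq Z\subseteq Y$ from Proposition 1, and let $x\le z\le y$ be their joins. Taking joins in $X=L(X,Y)$ and $Y=L(Z,Z)$ gives $x=\bigwedge O([x,y])$ and $y=O(z)$. ∎

## B Proofs for Section 4

**Proof of Proposition 3.** In both cases $\mathcal P$ is well-defined. We define a $\subseteq$-monotone map $\sigma$ on sets of heads of $\mathcal P$ such that $\sigma(H)\in\mathsf{Sat}(H)$ whenever $\mathsf{Sat}(H)\ne\emptyset$.

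In the first case, let $s$ be a common satisfier and put $\sigma(H)=s\cap\mathsf{dom}(H)$.

In the second case, $\mathsf{Sat}(H)$ is closed under intersection. Let $\sigma(H)$ be its least element, or $\mathcal A$ if it is empty. If $H\subseteq H'$ and $H'$ is satisfiable, then $\sigma(H')\cap\mathsf{dom}(H)\in\mathsf{Sat}(H)$. So $\sigma(H)\subseteq\sigma(H')$, and $\sigma$ is monotone.

Now $L(x,y)=\sigma(\mathit{HD}_{\mathcal P}(x,y))$ is a lower approximator. Each $\mathit{HD}_{\mathcal P}(x,y)$ is satisfiable, being a subset of $\mathit{HD}_{\mathcal P}(x)$. Hence $L(x,y)\in\mathcal{IC}^l_{\mathcal P}(x,y)$ for all consistent pairs, and $T(w)\in\mathit{IC}_{\mathcal P}(w)$ for all $w$. Proposition 1 therefore gives a fixpoint $(x,y)$ with witness $z$, together with the lower chain required by Definition 1.

For the upper chain, put $y_j=x\cup z_j$ for $j\le n$, and $y_{n+1}=y$. Let $j<n$. Since $y_j$ lies in both $[x,y]$ and $[z_j,z]$, (1) gives
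$$x=L(x,y)\subseteq T(y_j)\quad\text{and}\quad z_{j+1}\subseteq L(z_j,z)\subseteq T(y_j).$$
So $y_{j+1}\subseteq T(y_j)$. Also $y_n=z$, so $y_{n+1}=T(y_n)$. As $T(y_j)\in\mathcal{IC}^u_{\mathcal P}(x,y_j)$ for every $j\le n$, the fixpoint is weakly c-stable. ∎

## C Proofs for Section 5

Let $G$ be an instance of Pure-Circuit. The normal logic program $\mathcal P_G$ contains $w\leftarrow\neg u,\neg v$ for each gate $\mathsf{NOR}(u,v;w)$. For each gate $\mathsf{PURIFY}(u;v,w)$, it contains the rules $(*)$ with a fresh atom $c$. Every atom is the head of exactly one rule.

The program $\mathcal P_G^+$ extends $\mathcal P_G$ by:

- the rule $\neg a\leftarrow\bar l$, for every rule of $\mathcal P_G$ with head $a$ and every literal $l$ in its body, where $\bar l$ is the complement of $l$;
- the fact $\{v,c\}\le1\leftarrow$, for every $\mathsf{PURIFY}$ gate.

**Lemma 4.** *The program $\mathcal P_G^+$ is well-defined. Every fixpoint of $\mathcal P_G$ is a weak model of $\mathcal P_G^+$. Every weak model of $\mathcal P_G^+$, restricted to the nodes, solves $G$.*

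*Proof.* For every $z$, the set $T_{\mathcal P_G}(z)$ satisfies all heads in $\mathit{HD}_{\mathcal P_G^+}(z)$. Indeed, a head $\neg a$ is active only if $z$ falsifies the only body for $a$, and the bodies for $v$ and $c$ are complementary. This proves the first claim.

Let $(x,y)$ be a fixpoint of $\mathcal P_G$ with witness $z$. Then $y=T_{\mathcal P_G}(z)$ satisfies $\mathit{HD}_{\mathcal P_G^+}(x,y)\subseteq\mathit{HD}_{\mathcal P_G^+}(z)$. The set $x$ satisfies the atomic heads in $\mathit{HD}_{\mathcal P_G^+}(x,y)$ because $x\in\mathcal{IC}^l_{\mathcal P_G}(x,y)$. It satisfies the others because $x\subseteq y$ and their satisfiers are closed under subsets. This proves the second claim.

In a weak model of $\mathcal P_G^+$, an atom is true if all literals of its body in $\mathcal P_G$ are true, and false if one of them is false. This gives the conditions for $\mathsf{NOR}$ and the copying condition for $\mathsf{PURIFY}$. Finally, $y$ omits $v$ or $c$. So $v$ is false or $w$ is true. ∎

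**Proof of Propositions 4 and 5.** All hardness claims follow from Lemma 4 and Fact 2. The heads in Proposition 5 are Horn, and fixpoints are weak models, so existence follows from Proposition 3.

For membership, it suffices by Proposition 1 to compute the map $L$ of Appendix B in polynomial time. A choice atom $C$ holds throughout $[x,y]$ exactly when it has $2^{|\mathsf{dom}(C)\cap(y\setminus x)|}$ satisfiers between $x\cap\mathsf{dom}(C)$ and $y\cap\mathsf{dom}(C)$. So $\mathit{HD}_{\mathcal P}(x,y)$ can be computed by counting.

Given a common satisfier, computing $\sigma$ is immediate. For Horn heads, start with $s=\emptyset$. While $s$ violates some $C\in H$, add to $s$ the least satisfier of $C$ that contains $s\cap\mathsf{dom}(C)$. If there is none, return $\mathcal A$. The set $s$ grows at every step and stays below every member of $\mathsf{Sat}(H)$. So this procedure computes $\sigma(H)$ in polynomial time. ∎

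## D Proofs for Section 6

**Proof of Proposition 6.**

*Rows 1 and 2.* If $\Gamma$ is 0-valid, then $(\emptyset,\emptyset)$ is a weakly c-stable fixpoint and a weak model.

In row 2, $(\mathcal A,\mathcal A)$ is a weak model, and $\mathcal A$ satisfies all heads. Some $R\in\Gamma$ omits the all-zero tuple, so $R(a,\dots,a)$ is the atom $a$. Propositions 3 and 4 give the entry for fixpoints.

*Available heads.* From now on, $\Gamma$ is neither 0-valid nor 1-valid. We claim that, for distinct atoms $a,b$, one of the following holds.

- (A) The construct $\{a,b\}=1$, written $a\ne b$, is a $\Gamma$-head.
- (B) There is a set $\mathsf{set}(a,b)$ of at most two $\Gamma$-heads, with domain $\{a,b\}$, whose only satisfier is $\{a\}$.

Take $R\in\Gamma$ without the all-zero tuple. If it contains the all-one tuple, it yields the head $a$. Otherwise, choose any tuple of $R$, which is then non-constant. Put $a$ at its ones and $b$ at its zeros. The resulting head accepts $\{a\}$ and rejects $\emptyset$ and $\{a,b\}$, which gives (A) or (B). Symmetrically, a relation without the all-one tuple gives (A), (B) or the head $\neg b$. The heads $a$ and $\neg b$ together give (B), proving the claim.

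Identifying coordinates preserves closure under conjunction and under disjunction. So (A) is impossible in rows 3–5.

In case (B), we reserve two atoms $t,f$ and include the facts $\mathsf{set}(t,f)\leftarrow$. Here a rule with a set of heads abbreviates one rule per head. Both bounds of any weak model then contain $t$ and omit $f$. On such sets, $\mathsf{set}(a,f)$ acts as $a$, and $\mathsf{set}(t,a)$ acts as $\neg a$.

If $\Gamma$ is not Horn, choose $r,s\in R\in\Gamma$ with $r\wedge s\notin R$. Put $t,a,b,f$ at the positions where $(r,s)$ reads $(1,1),(1,0),(0,1),(0,0)$, respectively. Both $a$ and $b$ occur, since $r$ and $s$ are incomparable. With $t$ true and $f$ false, the resulting head $D(a,b)$ accepts $\{a\}$ and $\{b\}$ and rejects $\emptyset$.

If $\Gamma$ is not dual Horn, the same construction gives a head $E(a,b)$ that accepts $\{a\}$ and $\{b\}$ and rejects $\{a,b\}$. If $\Gamma$ is moreover Horn, $E(a,b)$ also accepts $\emptyset$, and so acts as $\{a,b\}\le1$.

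*Fixpoints in rows 3 and 4.* Existence and membership follow from Propositions 3 and 4. For hardness, replace each head $a$ of $\mathcal P_G$ by $\mathsf{set}(a,f)$ and add $\mathsf{set}(t,f)\leftarrow$. The set of all atoms other than $f$ satisfies all heads, so this is a $\Gamma$-program. Each of its fixpoints restricts to a fixpoint of $\mathcal P_G$.

*Weak models in row 3.* Start from $(x_0,y_0)=(\emptyset,\mathcal A)$. Let $x_{i+1}$ and $y_{i+1}$ be the least and greatest subsets of $\mathcal A$ satisfying $\mathit{HD}_{\mathcal P}(x_i,y_i)$. They exist because these heads are jointly satisfiable and their solutions are closed under intersection and union. They are computed by the procedure of Appendix C and its dual.

By induction, the intervals shrink and the sets of heads grow. After at most $|\mathcal A|$ strict steps, the sequence stops at a weak model.

*Weak models in rows 4 and 5.* In row 4, existence and membership follow from the entry for fixpoints. For hardness, replace the three kinds of heads of $\mathcal P_G^+$ by $\mathsf{set}(a,f)$, $\mathsf{set}(t,a)$ and $E(v,c)$, and add $\mathsf{set}(t,f)\leftarrow$. This preserves well-definedness, and weak models restrict to weak models of $\mathcal P_G^+$. Lemma 4 and Fact 2 apply.

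For row 5, complement all bits in all relations, and complement all body literals. This exchanges rows 4 and 5 and preserves well-definedness. Weak models correspond under $(x,y)\mapsto(\mathcal A\setminus y,\mathcal A\setminus x)$.

*The NP entries.* For membership, guess the pair and, where required, the chains and witnesses. Chains can be taken without repetitions, so the certificate has polynomial size.

For hardness, let $\varphi$ be a formula in 3-CNF, and let $I$ be the set of its variables and clauses. Define $\Phi:\{0,1\}^I\to\{0,1\}^I$ to keep every variable bit, and to flip a clause bit exactly when the variable bits falsify that clause. Then $\Phi$ has a fixpoint exactly when $\varphi$ is satisfiable. Each coordinate $\Phi_i$ reads at most four bits.

Use the pairs of atoms $\{t,f\}$ and $\{p_i,q_i\}$ for $i\in I$. A *code* is a set containing exactly one atom of each pair. For any set $w$, let $\beta(w)_i=1$ if $w$ contains both or neither of $p_i$ and $t$, and let $\beta(w)_i=0$ otherwise. Choose facts and sets of heads $H_i^0,H_i^1$ as follows.

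- In case (A), the facts are $t\ne f$ and all $p_i\ne q_i$. Put $H_i^1=\{p_i\ne f\}$ and $H_i^0=\{p_i\ne t\}$.
- In case (B), the facts are $\mathsf{set}(t,f)$, all $D(p_i,q_i)$ and, in row 6, all $E(p_i,q_i)$. Put $H_i^1=\mathsf{set}(p_i,q_i)$ and $H_i^0=\mathsf{set}(q_i,p_i)$.

For each $i$, consider every truth assignment to $t$ and to the atoms $p_j$ whose bits $\Phi_i$ reads. Through $\beta$, it determines a value $b$ of $\Phi_i$. Add the rules with heads $H_i^b$ and a body of literals describing this assignment.

The resulting program $\mathcal P$ has linearly many rules of bounded length. For every $z$, the set $\mathit{IC}_{\mathcal P}(z)$ consists of the codes $w$ with $\beta(w)=\Phi(\beta(z))$, subject in case (B) to $t\in w$. So $\mathcal P$ is well-defined.

Suppose $\Phi$ has a fixpoint, and let $w$ be the code containing $t$ that represents it. Then $(w,w)$ is a fixpoint of $\mathcal P$, and hence a weak model. Every atom occurs in a fact, so $w\in\mathcal{IC}^l_{\mathcal P}(\emptyset,w)$. The fixpoint is therefore weakly c-stable.

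Conversely, let $(x,y)$ be a fixpoint, in row 5 or 6, or a weak model, in row 6. By the facts, $x$ contains at least one atom of each pair. The set $y$ contains at most one atom of each pair: for a fixpoint because $y$ is a code, and for a weak model in row 6 because of the facts. Hence $x=y$.

Thus $x$ satisfies $\mathit{HD}_{\mathcal P}(x)$, and since every atom occurs in a fact, $x\in\mathit{IC}_{\mathcal P}(x)$. So $\beta(x)=\Phi(\beta(x))$, and $\varphi$ is satisfiable. ∎
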